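# Polynomial-time learning of time-varying Gaussian mixtures: polynomially conditioned shared components with weights of full rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian mixture whose components stay fixed while its weights move is an interpretable model for an evolving distribution. For a single mixture with unknown covariances, statistical-query and lattice-based lower bounds give strong evidence that no learning algorithm is polynomial in both the dimension $d$ and the number of components $K$. We show that sufficiently rich variation of the weights removes this barrier.

Suppose that independent samples are available at $M$ times, and that the $M\times K$ matrix of weights has $K$ singular values of size at least $\gamma$. Suppose also that the means have norm at most $\Lambda$ and the covariances have eigenvalues in $[1,\Lambda^2]$. We construct samplers for all $M$ distributions, with $L^1$ error $\varepsilon$, using $\operatorname{poly}(d,K,M,\Lambda,1/\gamma,1/\varepsilon)$ samples and real-arithmetic operations. The weights are unknown and no separation is assumed. If the pairwise overlaps of the components are at most $1/(50K)$, we also recover the means, covariances and weights in polynomial time. Mahalanobis separation of order $\sqrt{\log K}$ suffices for this. The exponents are absolute constants, but they are large.

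## 1 Introduction

Many longitudinal studies record a whole distribution at each visit and ask how it changes. Álvarez-López and Matabuena (2026) describe such data, from a glucose monitoring trial, by a Gaussian mixture with a shared dictionary of components and time-varying weights. They aim at a representation that remains flexible and interpretable in moderate or high dimension. They prove a universal approximation theorem, and stability of the weights for a *fixed* dictionary. The dictionary itself is fitted by local minimization of a maximum mean discrepancy (MMD), and their guarantees leave that step out.

Learning the components of a Gaussian mixture is a standard example of a problem that is statistically easy and apparently computationally hard. We ask whether the temporal variation that the model was built to describe also makes it efficiently learnable. Under the two assumptions below, it does.

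### Problem formulation

Let $\varphi_s=\mathcal N(\cdot\mid m_s,\Sigma_s)$, $s=1,\dots,K$, be Gaussian densities on $\mathbb R^d$, and let
$$
f_t=\sum_{s=1}^K\alpha_s(t)\,\varphi_s,\qquad \alpha(t)\in\Delta^{K-1},
$$
where $\Delta^{K-1}$ is the probability simplex. We observe independent samples from $f_i:=f_{t_i}$ at times $t_1,\dots,t_M$. Both the dictionary and the weight matrix $A=(\alpha_s(t_i))_{i,s}\in\mathbb R^{M\times K}$ are unknown. We are given $K$, $\Lambda\ge1$ and $\gamma\in(0,1]$ such that:

- **(H1)** $|m_s|\le\Lambda$ and $\mathsf{Id}\preceq\Sigma_s\preceq\Lambda^2\,\mathsf{Id}$ for every $s$.
- **(H2)** $|Az|\ge\gamma|z|$ for every $z\in\mathbb R^K$.

After rescaling, every nondegenerate dictionary satisfies (H1) for some $\Lambda$. Assumption (H2) says that the $K$ weight trajectories are quantitatively linearly independent. It does not require a time at which one component dominates.

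We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ or entrywise $\ell^1$ norm. Running times count real-arithmetic operations. Elementary functions and uniform or Gaussian draws have unit cost, and standard matrix factorizations have polynomial cost.

### Gaussian mixtures and computational barriers

A single mixture can be learned in total variation from $\widetilde O(Kd^2/\varepsilon^2)$ samples (Ashtiani et al., 2018), and in polynomial time for fixed $K$ (Moitra and Valiant, 2010; Belkin and Sinha, 2010). For well-conditioned components, Chen, Kontonis and Shah (2024) construct a sampler in time $d^{\operatorname{poly}(K/\varepsilon)}$. Much faster methods exist for spherical components (Liu and Li, 2022; Diakonikolas and Kane, 2025; Do and Dao, 2026) and for certain separated mixtures (Buhai and Steurer, 2023).

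With unknown covariances, statistical-query algorithms require complexity $d^{\Omega(K)}$ when $d$ is polynomially larger than $K$. This holds even for nearly disjoint components that satisfy (H1) with $\Lambda=\operatorname{poly}(K)$ (Diakonikolas, Kane and Stewart, 2017). Superpolynomial bounds persist when the weights are polynomially bounded below (Diakonikolas et al., 2023). Lattice assumptions give hardness for general algorithms (Bruna et al., 2021; Gupte et al., 2022).

The closest earlier study of our sampling model is by Lee, Gilad-Bachrach and Caruana (2013), who proposed exploiting several samples with different weights. They use them to reduce dimension and, given a supervised learner, to cluster components with disjoint supports. Katz-Samuels et al. (2019) and Fan et al. (2026) study identifiability and statistical rates for nonparametric components. These works do not give an algorithm for general Gaussian components that is polynomial in $d$ and $K$.

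### Contributions

1. Under (H1) and (H2), we learn samplers for all the $f_i$ in time $\operatorname{poly}(d,K,M,\Lambda,1/\gamma,1/\varepsilon)$, however much the components overlap (Theorem A.1). For Lipschitz, linearly independent weight trajectories, the guarantee is uniform in continuous time (Corollary A.2).

2. Under an additional first-order identifiability bound, we recover the dictionary and the weights in polynomial time (Theorem A.5). Pairwise overlap at most $1/(50K)$ implies this bound (Proposition A.6). To our knowledge, these are the first guarantees polynomial in both $d$ and $K$ for this model with unequal, unknown covariances.

3. The method encodes each observation as a sequence, and generates new sequences by least squares. Whenever generation fails, the least-squares solution supplies a new moment to estimate from the data. Only polynomially many such updates can occur.

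The results assume a correctly specified model and independent samples. They concern a new estimator, and give no guarantee for local minimization of the MMD.

## 2 Methodology

### 2.1 Methodological background

The construction combines two known tools.

#### 2.1.1 Stochastic localization

A random vector can be revealed gradually through many weak, noisy linear measurements (Eldan, 2013; El Alaoui and Montanari, 2022). Within one Gaussian component, the posterior stays Gaussian and its mean is affine in the sum of the measurements. We use integer-valued noise so that the alphabet is finite. As in lattice theory (Micciancio and Regev, 2007), Poisson summation makes the normalization almost independent of the center:
$$
\Big|\sum_{o\in\mathbb Z}\mathcal N(o\mid a,v)-1\Big|\le 2\sum_{k\ge1}e^{-2\pi^2vk^2}\le e^{-v},\qquad a\in\mathbb R,\ v\ge1. \tag{1}
$$

#### 2.1.2 Observable operators

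Let $\mathcal O$ be an alphabet of size $q$. A history is a word $h=(o_1,\dots,o_j)$, and $h_k$ is its prefix of length $k$. Suppose that component $s$ produces words of length $n$ through kernels $P_s(o\mid h)$, and gives probability $P_s(h)$ to the prefix $h$. The probabilities of $h$ at the $M$ times form the vector $L(h)=A\,(P_s(h))_s$.

Let $A^\dagger$ be the pseudoinverse of $A$, and set
$$
E_s=Ae_se_s^\top A^\dagger,\qquad \Phi(h,o)=\sum_sP_s(o\mid h)E_s,\qquad \kappa=K\sqrt M/\gamma .
$$
Then $E_sE_t=\mathbf 1_{\{s=t\}}E_s$, $\sum_s\|E_s\|\le\kappa$, and
$$
L(\varnothing)=\mathbf 1,\qquad L(ho)=\Phi(h,o)L(h). \tag{2}
$$
Such recursions underlie spectral learning of hidden Markov models (Jaeger, 2000; Hsu et al., 2012). That method needs well-conditioned statistics of the past, which we do not have. Moreover, our operators depend on the history.

### 2.2 Proposed framework

#### 2.2.1 Encoding observations as sequences

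Fix a small accuracy $\varepsilon_0\le1/4$ and a large multiple $n$ of $d$. Set
$$
b=\frac{4\Lambda d}{\sqrt{\varepsilon_0}},\quad \sigma=\frac{\varepsilon_0}{2b},\quad v=\log\frac n{\varepsilon_0},\quad \beta=\frac1\sigma\sqrt{\frac{vd}{n}},\quad \ell=\lceil1+2v\rceil .
$$
The alphabet is $\mathcal O=\{-\ell,\dots,\ell\}\cup\{\bot\}$. Step $j$ measures coordinate $\iota(j)$, where $\iota$ cycles through $1,\dots,d$. For a history of length $j$ without $\bot$, define
$$
y(h)=\frac\beta v\sum_{k\le j}o_ke_{\iota(k)},\qquad \Pi_j=\frac{\beta^2}{v}\sum_{k\le j}e_{\iota(k)}e_{\iota(k)}^\top .
$$
Thus $\Pi_j\preceq\Pi_n=\sigma^{-2}\mathsf{Id}$. We call $h$ *active* if it contains no $\bot$ and $|y(h_k)|\le b/\sigma^2$ for all $k\le j$.

An observation $x$ is encoded at random. If the history before step $j$ is active, emit $o\in\{-\ell,\dots,\ell\}$ with probability
$$
\frac{\mathcal N(o\mid\beta x_{\iota(j)},v)}{1+e^{-v}}, \tag{3}
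$$
and emit $\bot$ with the remaining probability. This is well defined by (1). After an inactive history, emit $\bot$.

A complete word $h$ is decoded as a draw from $\mathcal N(\bar x(h),\sigma^2\mathsf{Id})$. Here $\bar x(h)=\sigma^2y(h)$ if $h$ is active, and $\bar x(h)=0$ otherwise.

Finally, let $\tilde y(h)=(1,\sigma^2y(h)/b)$ and define features in $\mathbb R^r$, $r=1+(d+1)^7$, by
$$
\psi(h)=\big(0,\tilde y(h)^{\otimes7}\big)\ \text{ for active }h,\qquad \psi(h)=(1,0)\ \text{ otherwise}.
$$
Lemma A.3 shows that there are unknown matrices $\Gamma_{j,s}$ and a very small $\tau$ such that, for every $s$ and every $h$ of length $j<n$,
$$
1\le|\psi(h)|\le B,\qquad \|\Gamma_{j,s}\|\le B,\qquad |P_s(\cdot\mid h)-\Gamma_{j,s}\psi(h)|\le\tau. \tag{4}
$$
The next two stages use only (4) and (H2).

#### 2.2.2 Generating sequences by least squares

Attach to each history the pair
$$
u(h)=\big(L(h)\psi(h)^\top,\ (L(ho))_{o\in\mathcal O}\big)\in\mathbb R^{M\times r}\times\mathbb R^{M\times q}\cong\mathbb R^p,\qquad p=M(r+q).
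$$
We write elements of this space as $u=(w,J)$, and $J(o)$ for a column of $J$.

The fitted model consists of positive-definite $p\times p$ matrices $G_0,\dots,G_{n-1}$ and a threshold $R$. It defines a generator $Q$ recursively, starting from $Q(\varnothing)=1$. At a history $h$ of length $j<n$ with $Q(h)>0$, solve
$$
\begin{gathered}
\rho(h)^2=\min\sum_{k=0}^ju_k^\top G_k^{-1}u_k\quad\text{over }u_k=(w_k,J_k)\text{ with }w_k=z_k\psi(h_k)^\top,\\
\text{where}\quad z_0=\mathbf 1,\qquad z_k=\frac{J_{k-1}(o_k)}{Q(o_k\mid h_{k-1})}\quad(1\le k\le j).
\end{gathered}\tag{5}
$$
The constraints are affine, and they are satisfied by
$$
u_k^\star=u(h_k)/Q(h_k). \tag{6}
$$
Hence there is a unique minimizer $\hat u_k=(\hat w_k,\hat J_k)$, $0\le k\le j$, found by solving a linear system.

If $\rho(h)>R$, the generator stops and raises an *alarm*. Otherwise we call $h$ *accepted*. The generator then draws $(i,o)$ with probability proportional to the positive part of $(\hat J_j)_{io}$, uniformly if all these parts vanish. It appends $o$, whose marginal probability is $Q(o\mid h)$, and we set $Q(ho)=Q(h)Q(o\mid h)$. After $n$ steps it returns the word and the last index $i$. Histories that are never reached have $Q(h)=0$.

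**Why solve for the whole prefix?** Iterating an estimate of (2) can amplify errors exponentially. In (5), all intermediate states are constrained together, so their errors propagate through the true operators. We take this idea from Golowich, Liu and Shetty (2025). Their algorithm queries the target at chosen histories, as do those of Mahajan et al. (2023) and Liu and Moitra (2025). The next stage uses ordinary samples instead.

#### 2.2.3 Learning from alarms

If a run raises an alarm at $h$, define its *certificate* by
$$
\chi_k=G_k^{-1/2}\hat u_k/\rho(h)
$$
for $k$ up to the length of $h$. Set $\chi_k=0$ for larger $k$, and for runs without an alarm. In all cases $|\chi_k|\le1$.

Initialize $G_k=\eta^2\mathsf{Id}$, and repeat the following round with fresh data.

1. For each $k<n$, draw a uniform time index $I$ and encode an observation from $f_I$ as $H=(O_1,\dots,O_n)$. Form $U_k=M\big(e_I\psi(H_k)^\top,\ e_Ie_{O_{k+1}}^\top\big)\in\mathbb R^p$.
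2. Continue the prefix $H_k$ with the *generator*, using independent randomness, and record $\chi_k$. Take $\chi_k=0$ if $Q(H_k)=0$.
3. Let $\widehat V_k$ be the average of $N$ independent copies of $U_k\chi_k^\top$.
4. If $\sum_k|G_k^{-1/2}\widehat V_k|^2<1$, stop. Otherwise replace each $G_k$ by $G_k+\widehat V_k\widehat V_k^\top$.

**Intuition.** The vectors $u(h)$ of a given length lie near an unknown subspace, and $G_k$ records the directions of that subspace found so far. An alarm shows that a direction is missing. Its certificate depends on symbols after step $k$, but those symbols come from the generator. They therefore carry no further information about the observation, and $\widehat V_k$ is unbiased for a combination of true vectors $u(h)$.

## 3 Conclusion

For polynomially conditioned Gaussian dictionaries, quantitatively independent weight trajectories turn an apparently intractable learning problem into a polynomial one. Pooling all times before fitting the dictionary produces a single mixture and discards the information that our algorithm uses.

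We have not optimized the exponents, and the algorithm is not proposed for practical use in its present form. It remains open whether the dependence on $\Lambda$ can be made logarithmic, and whether a $K$-component fit can be computed in polynomial time without an identifiability bound. Serial dependence and misspecification, both relevant to glucose monitoring, are also left for future work.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Álvarez-López, A. and Matabuena, M. (2026). Continuous-time learning of probability distributions: a case study in a digital trial of young children with type 1 diabetes. arXiv:2603.24427.

Anandkumar, A., Hsu, D., and Kakade, S. (2012). A method of moments for mixture models and hidden Markov models. *COLT*.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2018). Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*.

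Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.

Buhai, R.-D. and Steurer, D. (2023). Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. *COLT*.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23.

Chen, S., Kontonis, V., and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Diakonikolas, I. and Kane, D. (2025). Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*.

Diakonikolas, I., Kane, D., Pittas, T., and Zarifis, N. (2023). SQ lower bounds for learning mixtures of separated and bounded covariance Gaussians. *COLT*.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

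Do, N. T. and Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

Fan, J., Ke, Z. T., and Shi, Z. (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

Golowich, N., Liu, A., and Shetty, A. (2025). Provably learning from modern language models via low logit rank. arXiv:2512.09892.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

Hsu, D., Kakade, S., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78.

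Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*, 12.

Katz-Samuels, J., Blanchard, G., and Scott, C. (2019). Decontamination of mutual contamination models. *JMLR*, 20.

Lee, J. D., Gilad-Bachrach, R., and Caruana, R. (2013). Using multiple samples to learn mixture models. arXiv:1311.7184.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Liu, A. and Moitra, A. (2025). Model stealing for any low-rank language model. *STOC*.

Mahajan, G., Kakade, S., Krishnamurthy, A., and Zhang, C. (2023). Learning hidden Markov models using conditional samples. *COLT*.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.

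Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13.

## Appendix A Theory and proofs

We treat the distributions first and the dictionary second. Let $I$ be uniform on $\{1,\dots,M\}$ and let $X\sim f_I$. Then $X$ has density $\bar f=M^{-1}\sum_if_i$, and the conditional law of $I$ given $X=x$ is $g(x)=(f_i(x))_i/(M\bar f(x))$.

**Theorem A.1 (Polynomial-time learning without separation).** *Assume (H1) and (H2), and let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that uses $\operatorname{poly}(d,K,M,\Lambda,1/\gamma,1/\varepsilon,\log(1/\delta))$ samples and operations and, with probability at least $1-\delta$, returns:*

*(a) samplers for densities $\hat f_1,\dots,\hat f_M$ with $\max_i\|\hat f_i-f_i\|_1\le\varepsilon$;*

*(b) a randomized map $\hat g:\mathbb R^d\to\Delta^{M-1}$ with $\mathbb E\|\hat g(X)-g(X)\|_1\le\varepsilon$.*

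*Each call to a sampler or to $\hat g$ has polynomial expected cost.*

The densities $\hat f_i$ need not be $K$-component mixtures. The algorithm uses the data only through averages of bounded functions at inverse-polynomial accuracy, so it is itself a statistical-query algorithm.

*Remark.* Nonconstant weights alone are not enough. Let each of $k-1$ times carry a different known Gaussian, and let the other times carry one mixture of the remaining $K-k+1$ components. Then $A$ has rank $k$, and the static lower bounds apply with $K-k+1$ components.

**Corollary A.2 (Uniformity in time).** *Assume (H1). Let $\alpha:[0,1]\to\Delta^{K-1}$ be $L_\alpha$-Lipschitz in $\ell^1$, with $L_\alpha\ge1$, and suppose that $\int_0^1\alpha(t)\alpha(t)^\top dt\succeq\gamma^2\mathsf{Id}$. Sample at $t_i=i/M$, where $M=\lceil 4L_\alpha/(\gamma^2\varepsilon)\rceil$. Then $\operatorname{poly}(d,K,\Lambda,L_\alpha,1/\gamma,1/\varepsilon,\log(1/\delta))$ samples and operations give, with probability at least $1-\delta$, samplers satisfying*
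$$
\sup_{t\in[0,1]}\|\hat f_t-f_t\|_1\le\varepsilon .
$$

*Proof.* Comparing the integral with its Riemann sum gives $A^\top A/M\succeq(\gamma^2-2L_\alpha/M)\mathsf{Id}\succeq(\gamma^2/2)\mathsf{Id}$. Since $M\ge2$, (H2) holds. Apply Theorem A.1 with accuracy $\varepsilon/2$ and use the nearest grid time. This adds an error of at most $L_\alpha/M\le\varepsilon/2$. ∎

The proof of Theorem A.1 needs one result on the encoding and one on the learning procedure.

**Lemma A.3 (Encoding).** *Assume (H1). Put $\Lambda_1=\Lambda^3+\Lambda^2b/\sigma^2$, and suppose that $\beta\Lambda_1\le1$.*

*(a) Condition (4) holds with $B=18q$ and $\tau=2q(\beta\Lambda_1)^8$.*

*(b) Let $H$ encode a draw $X_s\sim\varphi_s$, and let $X^\circ$ decode $H$. The laws of $(H,X_s)$ and $(H,X^\circ)$ are within $7\varepsilon_0$ in total variation.*

*Proof.* By (3), the likelihood of an active history $h$ of length $j$ is proportional to $\exp(y(h)^\top x-x^\top\Pi_jx/2)$. Under component $s$, the posterior is therefore exactly $\mathcal N(\mu,C)$, where
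$$
C=(\Sigma_s^{-1}+\Pi_j)^{-1}\preceq\Lambda^2\mathsf{Id},\qquad \mu=C\big(\Sigma_s^{-1}m_s+y(h)\big). \tag{7}
$$

(a) Write $\iota=\iota(j+1)$ and $a=\beta\mu_\iota$. For $o\ne\bot$,
$$
P_s(o\mid h)=\frac{\mathcal N(o\mid a,\ v+\beta^2C_{\iota\iota})}{1+e^{-v}} .
$$
The variance is at least one and depends only on $(j,s)$. By Fourier inversion, the $k$th derivative of this expression in $a$ is bounded by $k!$. Its Taylor polynomial of degree seven at zero thus has coefficients bounded by one, and error at most $|a|^8$.

By (7), $|a|\le\beta\Lambda_1$, and $a=\langle\lambda,\tilde y(h)\rangle$ for a vector $\lambda$ that depends only on $(j,s)$ and satisfies $|\lambda|\le\beta\Lambda_1\le1$. If $e_0$ selects the constant coordinate of $\tilde y$, then
$$
a^k=\big\langle\lambda^{\otimes k}\otimes e_0^{\otimes(7-k)},\ \tilde y(h)^{\otimes7}\big\rangle,\qquad 0\le k\le7.
$$
The Taylor polynomial is consequently a linear form in $\psi(h)$ of norm at most $8$ that vanishes on inactive histories. Take it as row $o$ of $\Gamma_{j,s}$. For the row $\bot$, take $(1,e_0^{\otimes7})$ minus the sum of the other rows.

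The representation is exact on inactive histories, and has $\ell^1$ error at most $2q(\beta\Lambda_1)^8$ on active ones. Finally, $\|\Gamma_{j,s}\|\le18q$ and $1\le|\psi|\le2^{7/2}$.

(b) We first bound the probability that $H$ is inactive. Markov's inequality gives $|X_s|\le\Lambda+\Lambda\sqrt{d/\varepsilon_0}\le b/2$ with probability at least $1-\varepsilon_0$. Fix such a value $x$. Completing the square and using (1), we have for all real $a,t$
$$
\sum_{o\in\mathbb Z}\frac{\mathcal N(o\mid a,v)}{1+e^{-v}}\,e^{t(o-a)}\le e^{vt^2/2}. \tag{8}
$$
Since $\beta|x|\le1$, (1) and the Chernoff bound from (8) show that an active history is followed by $\bot$ with probability at most
$$
2e^{-v}+2e^{-(\ell-1)^2/(2v)}\le4\varepsilon_0/n .
$$

Next, fix a coordinate, and multiply the factors $\exp(t(o_k-\beta x_{\iota(k)})-vt^2/2)$ over the steps that measure it. Set the product to zero once $\bot$ occurs. By (8), this is a nonnegative supermartingale. Each coordinate is measured $n/d$ times, and $(\beta/v)\sqrt{vn/d}=1/\sigma$.

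Let $\varrho=b/(2\sqrt d)$. By the maximal inequality, some coordinate of $y(H_j)-\Pi_jx$ exceeds $\varrho/\sigma$ in absolute value before the first $\bot$ with probability at most $2de^{-\varrho^2/2}\le\varepsilon_0$. Outside this event,
$$
|y(H_j)|\le b/(2\sigma^2)+b/(2\sigma)\le b/\sigma^2 .
$$
Altogether, $H$ is inactive with probability at most $6\varepsilon_0$.

Now let $h$ be active and complete. By (7), $\mu-\bar x=C\Sigma_s^{-1}(m_s-\bar x)$, so $|\mu-\bar x|\le2b\sigma^2$. The eigenvalues of $C/\sigma^2$ lie in $[(1+\sigma^2)^{-1},1]$. Hence
$$
\operatorname{KL}\big(\mathcal N(\mu,C)\,\|\,\mathcal N(\bar x,\sigma^2\mathsf{Id})\big)\le\tfrac12\sigma^2(d+4b^2).
$$
Pinsker's inequality bounds the total variation between the posterior and the decoder by $2\sigma b=\varepsilon_0$. Adding the probability of an inactive word proves (b). ∎

**Proposition A.4 (Learning the sequence law).** *There is an absolute constant $c\ge1$ with the following property. Assume (H2) and (4). Let $D\ge2$ be an upper bound on $M,K,r,q,B,1/\gamma$ and $1/\varepsilon_0$. Set*
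$$
\eta=D^{-c}n^{-7/2},\qquad R=4\sqrt{np}/\varepsilon_0,
$$
*and suppose that $\tau\le\eta$. For a suitable $N$, the procedure of Section 2.2.3 uses $\operatorname{poly}(n,D,\log(1/\delta))$ samples, operations and feature evaluations. With probability at least $1-\delta$, the output law of the final generator is within $\varepsilon_0$ of the law of $(I,H)$ in total variation, where an alarm counts as a separate outcome.*

*Proof.* In this proof, $C$ denotes absolute constants that do not depend on $c$.

**Step 1: the number of rounds.** We use a determinant potential, as in the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Since $|U_k|\le2MB$, we have $|\widehat V_k|\le2MB$. After $t$ updates,
$$
\eta^2\mathsf{Id}\preceq G_k\preceq(\eta^2+4tM^2B^2)\mathsf{Id}. \tag{9}
$$
Each update multiplies $\prod_k\det G_k$ by
$$
\prod_k\det\big(\mathsf{Id}+G_k^{-1/2}\widehat V_k\widehat V_k^\top G_k^{-1/2}\big)\ge1+\sum_k|G_k^{-1/2}\widehat V_k|^2\ge2 .
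$$
Thus $2^t\le(1+4tM^2B^2/\eta^2)^{np}$. The number of rounds is therefore bounded by a deterministic
$$
T\le cD^Cn\log(2n). \tag{10}
$$

Condition on the start of a round. Let $\bar\chi_k(h)$ be the expected certificate when the generator continues a prefix $h$ of length $k$, and let it be zero if $Q(h)=0$. Given $H_k$, the continuation is independent of $(I,O_{k+1})$. Also $\mathbb E[U_k\mathbf 1_{\{H_k=h\}}]=u(h)$. Hence
$$
V_k:=\mathbb E\widehat V_k=\sum_{h\in\mathcal O^k}u(h)\bar\chi_k(h)^\top. \tag{11}
$$
By McDiarmid's inequality, $|\widehat V_k-V_k|\le2MB\big(1+\sqrt{2\log(nT/\delta)}\big)/\sqrt N$ except with probability $\delta/(nT)$. A polynomial $N$ thus ensures, with probability at least $1-\delta$, that in every round
$$
\sum_k|\widehat V_k-V_k|^2\le\eta^2. \tag{12}
$$
We work on this event. From now on, $G_k$ and $Q$ refer to the last round.

**Step 2: alarms are rare.** Let $\pi$ be the probability of an alarm. At an alarm history $h$, the minimizer in (5) is the orthogonal projection of zero onto an affine set that contains $u^\star$. Therefore $\sum_k\hat u_k^\top G_k^{-1}u_k^\star=\rho(h)^2$, or equivalently
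$$
\sum_k\chi_k^\top G_k^{-1/2}u_k^\star=\rho(h)>R .
$$
By (6) and (11), $V_k$ is the sum of $Q(h)\,u_k^\star\chi_k^\top$ over alarm histories $h$ of length at least $k$. Taking traces,
$$
\sum_k\operatorname{tr}\big(G_k^{-1/2}V_k\big)=\sum_{h\text{ alarm}}Q(h)\rho(h)\ge R\pi .
$$
By Cauchy–Schwarz, the left side is at most $\sqrt{np}\,\big(\sum_k|G_k^{-1/2}V_k|^2\big)^{1/2}$. The stopping rule, (9) and (12) bound this by $2\sqrt{np}$. Hence $\pi\le\varepsilon_0/2$.

**Step 3: accepted solutions nearly follow the true recursion.** Define the linear map
$$
\Delta_k(w,J)=J-\sum_sE_s\,w\,\Gamma_{k,s}^\top,\qquad \|\Delta_k\|\le2\kappa B.
$$
For $h$ of length $k$ and any $z\in\mathbb R^M$, condition (4) gives
$$
\Big|\sum_sE_s\,z\psi(h)^\top\Gamma_{k,s}^\top-\big(\Phi(h,o)z\big)_o\Big|\le\kappa\tau|z|. \tag{13}
$$
By (2), it follows that $|\Delta_ku(h)|\le\kappa\tau|L(h)|$. Moreover, $\sum_{h\in\mathcal O^k}|L(h)|\le M$. Apply $\Delta_k$ to the columns of $\widehat V_k$. Then (11) and (12) give, in every round,
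$$
|\Delta_k\widehat V_k|\le\kappa\tau M+2\kappa B\eta\le3\kappa MB\eta .
$$
The matrix $G_k$ is $\eta^2\mathsf{Id}$ plus at most $T$ terms $\widehat V_k\widehat V_k^\top$. Consequently,
$$
\|\Delta_kG_k^{1/2}\|=\|\Delta_kG_k\Delta_k^\top\|^{1/2}\le4\sqrt T\kappa MB\eta,\qquad \|G_k^{1/2}\|\le3\sqrt TMB .
$$

Let $h$ be accepted, with length $j$, and let $\hat z_k$ be the states associated with its minimizer in (5). For $k\le j$ we have $|G_k^{-1/2}\hat u_k|\le R$. We also have $|\hat z_k|\le|\hat w_k|$, because $|\psi|\ge1$. By (13), the residuals
$$
\xi_k(o)=\hat J_k(o)-\Phi(h_k,o)\hat z_k
$$
satisfy
$$
|\xi_k(o)|\le|\Delta_k\hat u_k|+\kappa\tau|\hat z_k|\le\zeta:=7R\sqrt T\kappa MB\eta. \tag{14}
$$
These residuals depend on all of $h$, but their bound does not.

**Step 4: errors add.** Fix a next symbol $o_{j+1}$. For $k\le j$,
$$
Q(h_k)\hat J_k(o_{k+1})=\Phi(h_k,o_{k+1})\,Q(h_k)\hat z_k+Q(h_k)\xi_k(o_{k+1}).
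$$
For $k<j$, the left side equals $Q(h_{k+1})\hat z_{k+1}$ by (5). Iterating from $\hat z_0=\mathbf 1$ and subtracting (2), we obtain
$$
Q(h)\hat J_j(o_{j+1})-L(ho_{j+1})=\sum_{k=0}^j\Phi(h_j,o_{j+1})\cdots\Phi(h_{k+1},o_{k+2})\,Q(h_k)\,\xi_k(o_{k+1}).
$$
The product is the identity when $k=j$. Otherwise it equals
$$
\sum_sP_s(o_{k+2},\dots,o_{j+1}\mid h_{k+1})E_s .
$$
For fixed $h_{k+1}$, the operator norms of these products therefore sum to at most $\kappa$ over all continuations.

Apply (14), and then sum successively over the continuations, over $o_{k+1}$, and over $h_k$. Since $\sum_{h_k}Q(h_k)\le1$,
$$
\sum_{\substack{h\in\mathcal O^j\\ \text{accepted}}}\ \sum_o\big\|Q(h)\hat J_j(o)-L(ho)\big\|_1\le\sqrt M\,nq\kappa\zeta. \tag{15}
$$

**Step 5: coupling.** The true pair $(I,H)$ can be generated like the output of $Q$: at each step draw $(i,o)$ with probability proportional to $L_i(ho)$, and keep the last $i$. This process reaches $h$ with probability $P(h)=\|L(h)\|_1/M$.

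Let $Y\ne0$ be a nonnegative array and $Y'$ a real array. The normalizations of $Y$ and of the positive part of $Y'$ differ in total variation by at most $\|Y-Y'\|_1/\|Y\|_1$. If that positive part vanishes, this ratio is at least one, so the bound also covers our uniform default. Apply it to $Y=(L(ho))_o$ and $Y'=Q(h)\hat J_j$, for which $\|Y\|_1=MP(h)$.

Couple the two processes optimally at each step. They both reach $h$ without disagreement with probability at most $\min\{P(h),Q(h)\}$. By (15), the probability of an alarm or a disagreement is at most
$$
\pi+n^2q\kappa\zeta .
$$
By (10) and (14), the second term is at most $\sqrt c\,D^Cn^3\sqrt{\log(2n)}\,\eta\le\sqrt c\,D^{C-c}$. For a large enough absolute constant $c$, this is at most $1/(2D)\le\varepsilon_0/2$. Together with Step 2, this proves the proposition. ∎

*Proof of Theorem A.1.* Take $\varepsilon_0=\varepsilon/(32M)$. The quantities $b$, $1/\sigma$ and $\Lambda_1$ are polynomial in the parameters of the theorem and do not depend on $n$. The quantities $v$, $q$ and $B$ are $O(\log(n/\varepsilon_0))$. In Lemma A.3,
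$$
\tau=2q\,\big(vd\Lambda_1^2/\sigma^2\big)^4\,n^{-4}.
$$
Since $4>7/2$, a polynomial $n$ satisfies both $\beta\Lambda_1\le1$ and $\tau\le D^{-c}n^{-7/2}$. Proposition A.4 then applies.

Let $(\hat I,\hat H)$ be the output of the generator, and let $\hat X$ decode $\hat H$. After an alarm, set $\hat I=1$, give $\hat H$ a special value, and use $\bar x=0$. Given the component, $I$ is independent of $(H,X)$. Lemma A.3(b) and Proposition A.4 therefore give
$$
\big\|\operatorname{law}(\hat I,\hat H,\hat X)-\operatorname{law}(I,H,X)\big\|_1\le16\varepsilon_0. \tag{16}
$$
We use one elementary fact. If two joint laws are within $t$ in $L^1$, then their conditional laws given any one variable are within $2t$ in $L^1$, on average under either marginal.

For (a), let $\hat f_i$ be the density of $\hat X$ given $\hat I=i$. Conditioning (16) on the index gives $\|\hat f_i-f_i\|_1\le32M\varepsilon_0=\varepsilon$. Since $\mathbb P(\hat I=i)\ge1/(2M)$, rejection sampling has polynomial expected cost.

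For (b), encode $x$ as $H$, and let $\hat g(x)$ be the conditional law of $\hat I$ given $\hat H=H$. It is read from the last step of the generator, and is taken uniform if $Q(H)=0$. This is also the conditional law of $\hat I$ given $(\hat H,\hat X)$. The conditional law of $I$ given $(H,X)$ is $g(X)$. Conditioning (16) on this pair gives $\mathbb E\|\hat g(X)-g(X)\|_1\le32\varepsilon_0\le\varepsilon$. ∎

We now turn to the dictionary. Write $\tilde x=(1,x)$, and suppose that, for a given $\omega\in(0,1]$,

- **(H3)** $\displaystyle\Big\|\sum_s(\theta_s^\top\tilde x)\,\varphi_s\Big\|_1\ge\omega\Big(\sum_s|\theta_s|^2\Big)^{1/2}$ for all $\theta_1,\dots,\theta_K\in\mathbb R^{d+1}$.

This is a quantitative first-order form of strong identifiability (Chen, 1995), imposed on the weights and means.

**Theorem A.5 (Recovery of the dictionary).** *Assume (H1), (H2) and (H3). With $\operatorname{poly}(d,K,M,\Lambda,1/\gamma,1/\omega,1/\varepsilon)$ samples and operations, one can compute estimates such that, with probability at least $9/10$ and after one relabeling of the components,*
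$$
|\hat m_s-m_s|+|\widehat\Sigma_s-\Sigma_s|+\max_i|\hat\alpha_s(t_i)-\alpha_s(t_i)|\le\varepsilon\qquad\text{for every }s.
$$

The proof uses $\hat g$ as a test function in the denoising identity (Vincent, 2011), and then diagonalizes a random combination of operators, as in Anandkumar et al. (2012). Theorem A.1 is what makes the resulting linear system well conditioned.

*Proof.* Here "polynomial" refers to the parameters in the statement.

**Step 1: a well-conditioned test function.** Let $X'=X+\varsigma Z$, where $Z$ is an independent standard Gaussian vector and $0<\varsigma\le1$. The components become $\varphi_s'=\mathcal N(\cdot\mid m_s,\Sigma_s+\varsigma^2\mathsf{Id})$, and satisfy (H1) with $2\Lambda$.

Pinsker's inequality gives $\|\varphi_s'-\varphi_s\|_1\le\varsigma\sqrt d$. By Cauchy–Schwarz, $\int|\tilde x|\,|\varphi_s'-\varphi_s|$ is at most a polynomial times $\sqrt\varsigma$. We can therefore choose an inverse-polynomial $\varsigma$ for which the new components satisfy (H3) with $\omega/2$.

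Apply Theorem A.1(b) to $X'$, with accuracy $\varepsilon_1$ and failure probability $1/100$. In the rest of the proof, $\bar f$, $g$ and $\hat g$ refer to $X'$. Write $\varphi'=(\varphi_s')_s$ and $F(x)=\varphi'(x)\otimes\tilde x$. By Cauchy–Schwarz and (H3),
$$
\mathcal I:=\int FF^\top/\bar f\ \succeq\ (\omega^2/4)\,\mathsf{Id}.
$$
Define
$$
W=\int F(x)\,\big(\mathbb E[\hat g(x)]\otimes\tilde x\big)^\top dx,
$$
where the expectation is over the internal randomness of $\hat g$.

If $\hat g$ is replaced by $g=A\varphi'/(M\bar f)$, this matrix becomes $\mathcal I(A\otimes\mathsf{Id})^\top/M$. All $K(d+1)$ singular values of the latter are at least $\omega^2\gamma/(4M)$. By (H2), $|\varphi'|\le M\bar f/\gamma$, so the replacement changes $W$ by at most
$$
\frac M\gamma\,\mathbb E\big[|\tilde X'|^2\,|\hat g(X')-g(X')|\big]\le\frac M\gamma\big(2\varepsilon_1\,\mathbb E|\tilde X'|^4\big)^{1/2}.
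$$
For an inverse-polynomial $\varepsilon_1$, the matrix $W$ thus has full row rank, with singular values at least $\omega^2\gamma/(8M)$.

**Step 2: an exact identity.** Given component $s$ and $X'=x$, the conditional mean of $-Z/\varsigma$ is
$$
\nabla\log\varphi_s'(x)=\Theta_s\tilde x,\qquad \Theta_s=(\Sigma_s+\varsigma^2\mathsf{Id})^{-1}\,[\,m_s,\ -\mathsf{Id}\,].
$$
Draw independent standard Gaussian vectors $a_1\in\mathbb R^d$ and $a_2\in\mathbb R^{d+1}$, and hold them fixed. With $\Psi=\hat g(X')\otimes\tilde X'$, set
$$
S_1=M\,\mathbb E\big[(e_I\otimes\tilde X')\Psi^\top\big],\qquad S_2=-\frac M\varsigma\,\mathbb E\big[(a_1^\top Z)\,e_I\Psi^\top\big].
$$
Both can be estimated from the data, because the algorithm generates $Z$.

Conditioning on the component and on $X'$ gives $S_1=(A\otimes\mathsf{Id})W$ and $S_2=A\Theta W$. Here $\Theta$ is block diagonal, with the row vectors $a_1^\top\Theta_s$ as blocks. The two factors of $S_1$ have full column and full row rank respectively, so $S_1^\dagger=W^\dagger(A^\dagger\otimes\mathsf{Id})$. Therefore
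$$
Y:=S_2S_1^\dagger(\mathsf{Id}_M\otimes a_2)=\sum_s\lambda_sE_s,\qquad \lambda_s=a_1^\top\Theta_sa_2. \tag{17}
$$

**Step 3: eigenvalue gaps.** We have $\|\Theta_s\|\ge1/(2\Lambda^2)$. For $s\ne t$, assumption (H3), Pinsker's inequality and the Gaussian logarithmic Sobolev inequality give
$$
\frac{\omega^2}8\le\operatorname{KL}(\varphi_s'\,\|\,\varphi_t')\le\Lambda^2\int|(\Theta_s-\Theta_t)\tilde x|^2\varphi_s' .
$$
So $\|\Theta_s-\Theta_t\|$ is at least inverse polynomial.

For any nonzero matrix $\Xi$ and $x>0$, conditioning on $a_2$ shows that $\mathbb P(|a_1^\top\Xi a_2|\le x^2\|\Xi\|)\le2x$. Take $x=1/(100K^2)$ and a union bound. With probability at least $0.97$, the vectors $a_1,a_2$ have polynomial norm, and $0,\lambda_1,\dots,\lambda_K$ are pairwise at distance at least $\nu$, for a known inverse polynomial $\nu$.

**Step 4: estimation.** The variables defining $S_1$ and $S_2$ have polynomial variance. Empirical averages therefore estimate both to any inverse-polynomial accuracy, with probability $0.99$. Truncate the estimate of $S_1$ to rank $K(d+1)$, which at most doubles its error in operator norm.

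For matrices of equal rank, $\|\widehat S^\dagger-S^\dagger\|\le2\|\widehat S^\dagger\|\,\|S^\dagger\|\,\|\widehat S-S\|$ (Wedin, 1973). Since $\|S_1^\dagger\|$ is polynomial, we obtain $\widehat Y$ with $\|\widehat Y-Y\|\le\varepsilon_2$, for any prescribed inverse-polynomial $\varepsilon_2\le\nu/(12\kappa)$.

By (17),
$$
(z-Y)^{-1}=\sum_s\frac{E_s}{z-\lambda_s}+\frac{\mathsf{Id}-AA^\dagger}{z}.
$$
Its norm is at most $6\kappa/\nu$ outside the open discs of radius $\nu/3$ around $0,\lambda_1,\dots,\lambda_K$. By a Neumann series, every matrix on the segment from $Y$ to $\widehat Y$ has resolvent norm at most $12\kappa/\nu$ there.

Each disc around a $\lambda_s$ thus contains exactly one eigenvalue of $\widehat Y$, which is real by conjugation symmetry. These are its $K$ eigenvalues of largest modulus. Integrating the resolvent identity around the discs shows that the corresponding spectral projectors satisfy
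$$
\|\widehat E_s-E_s\|\le24\kappa^2\varepsilon_2/\nu .
$$

The rows of $A$ sum to one, so $E_s\mathbf 1=Ae_s$. Hence the vectors $\widehat E_s\mathbf 1$ estimate the columns of $A$ to any inverse-polynomial accuracy. By (H2), so does the resulting estimate of $A^\dagger$.

Finally, for each monomial $\phi$ of degree one or two,
$$
\Big(\int\phi\,\varphi_s\Big)_s=A^\dagger\Big(\int\phi\,f_i\Big)_i .
$$
Substituting empirical moments gives the means and covariances to the required accuracy, with probability $0.99$. The failure probabilities sum to less than $1/10$. ∎

The last result gives a dimension-free sufficient condition for (H3).

**Proposition A.6 (Small overlap).** *Assume (H1), and suppose that $\int\min(\varphi_s,\varphi_t)\le1/(50K)$ for all $s\ne t$. Then (H3) holds with $\omega=1/(7\Lambda)$. The overlap condition holds, in particular, if*
$$
(m_s-m_t)^\top\Big(\frac{\Sigma_s+\Sigma_t}2\Big)^{-1}(m_s-m_t)\ge8\log(50K)\qquad\text{for all }s\ne t .
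$$

*Proof.* Partition $\mathbb R^d$ into sets $\Omega_s$ on which $\varphi_s$ is a largest component density. Then $\int_{\Omega_s^c}\varphi_s\le1/50$.

Let $\phi_s(x)=\theta_s^\top\tilde x$. Under $\varphi_s$ this variable is Gaussian, so its fourth moment is at most three times the square of its second moment. Hölder's inequality gives $\|\phi_s\|_{L^1(\varphi_s)}\ge\|\phi_s\|_{L^2(\varphi_s)}/\sqrt3$. The triangle inequality on each $\Omega_s$, followed by Cauchy–Schwarz, yields
$$
\Big\|\sum_s\phi_s\varphi_s\Big\|_1\ge\sum_s\Big(\int|\phi_s|\varphi_s-2\int_{\Omega_s^c}|\phi_s|\varphi_s\Big)\ge\Big(\frac1{\sqrt3}-\frac2{\sqrt{50}}\Big)\sum_s\|\phi_s\|_{L^2(\varphi_s)}.
$$
Write $\theta_s=(\theta_{s,0},\theta_{s,1})\in\mathbb R\times\mathbb R^d$. By (H1),
$$
\|\phi_s\|_{L^2(\varphi_s)}^2\ge(\theta_{s,0}+\theta_{s,1}^\top m_s)^2+|\theta_{s,1}|^2\ge|\theta_s|^2/(2\Lambda)^2 .
$$
Since $1/\sqrt3-2/\sqrt{50}>2/7$, (H3) follows.

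For the last claim, bound the overlap by $\int\sqrt{\varphi_s\varphi_t}$. By the Gaussian Bhattacharyya formula, this integral is at most $e^{-x/8}$, where $x$ is the quadratic form in the statement. ∎
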